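# CONVERGENCE AND BREAKDOWN OF INEXACT NEWTON METHODS AT THE CENTER-LIPSCHITZ SOLVABILITY BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** A center-Lipschitz function $L_0$ gives a sharp bound on the first Newton step under which a nonlinear equation is solvable. Earlier convergence criteria for Newton's method stay below this bound once the Lipschitz function $L$ of the restricted convergence domain exceeds $L_0$. We work in uniformly convex spaces of power type, with $L_0$ Lipschitz continuous. We prove that there is a number $K_0>1$, which we do not compute, such that Newton's method converges up to and including the solvability bound whenever $L\le K_0L_0$. For Hilbert spaces and constant functions we show that $K_0$ cannot exceed $4^{1/3}$. In the same setting, if $1<K=L/L_0\le K_0$, then a residual tolerance $\eta\to0$ shrinks the optimal convergence domain by $\eta^{\log4/\log K+o(1)}$.

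*Mathematics Subject Classification*: 65J15, 65H10, 49M15, 46B20.

*Key words and phrases*: inexact Newton method, semilocal convergence, center-Lipschitz condition, restricted convergence domain, uniform convexity.

## 1. Introduction

Let $F$ map a subset $D$ of a Banach space $X$ into a Banach space $Y$. We seek a solution $x^*$ of
$$F(x)=0\tag{1.1}$$
by the inexact Newton method [4]
$$x_{n+1}=x_n+s_n,\qquad F'(x_n)s_n=-F(x_n)+r_n,\qquad n=0,1,2,\dots\tag{1.2}$$
Newton's method is the case $r_n=0$. We assume that $F'(x_0)$ is invertible, and that the residuals obey either the quadratic control of [2, 14],
$$\|F'(x_0)^{-1}r_n\|\le\eta\,\|F'(x_0)^{-1}F(x_n)\|^2,\tag{1.3}$$
or the relative control of [7],
$$\|F'(x_0)^{-1}r_n\|\le\theta\,\|F'(x_0)^{-1}F(x_n)\|.\tag{1.4}$$

Let $L_0\le L$ be positive nondecreasing functions on $[0,R]$, where $\int_0^RL_0(u)\,du=1$. The open ball $U(x_0,R)$ is the restricted convergence domain of Argyros and George [2]. Suppose that $F$ is continuous on $\bar U(x_0,R)\subseteq D$ and continuously differentiable on $U(x_0,R)$, and that
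$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le\int_0^{\|x-x_0\|}L_0(u)\,du,\tag{1.5}$$
$$\|F'(x_0)^{-1}(F'(y)-F'(x))\|\le\int_{\|x-x_0\|}^{\|x-x_0\|+\|y-x\|}L(u)\,du\tag{1.6}$$
whenever $\|x-x_0\|+\|y-x\|<R$. Put
$$\alpha:=\|F'(x_0)^{-1}F(x_0)\|,\qquad b:=\int_0^RuL_0(u)\,du .$$
Wang [13] showed that (1.5) and
$$\alpha\le b\tag{1.7}$$
make (1.1) solvable, and that $b$ cannot be increased. Hence no convergence criterion based on these data can be weaker than (1.7).

A series of papers has moved the convergence criteria towards this bound. For constant functions, (1.7) reads $2L_0\alpha\le1$, while Kantorovich's theorem requires $2L\alpha\le1$. Argyros [1] obtained $(L_0+L)\alpha\le1$, and Argyros and Hilout [3] obtained
$$\tfrac14\Big(4L_0+\sqrt{L_0L}+\sqrt{L_0L+8L_0^2}\Big)\alpha\le1 .$$
Criteria using $L_0$ alone have a smaller constant, such as $L_0\alpha\le3-2\sqrt2$ in [6]; see also [9]. None of these reaches (1.7) if $L>L_0$.

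Inexactness causes a further loss [2, 7, 8, 12, 14]. The criteria of [2, 14] require $(1+\sqrt\eta)\alpha\le b$. That of Ferreira and Svaiter [7] needs a margin of order $\theta$ even if $L=L_0$.

We ask how much of this loss is real. Let $X$ be uniformly convex of power type $q$, let $L_0$ be Lipschitz continuous, and let $L\le KL_0$ with $K>1$. We prove the following.

(a) There is $K_0>1$ such that for $K\le K_0$ Newton's method converges under (1.7) alone. The inexact method converges as well if the tolerance is at most a constant times $(K-1)^2(1-\alpha/b)^{\log_4K}$ (Theorem 2.6).

(b) In the larger range $K<4^{1/(q+1)}$, with (1.7) and the same tolerance, the iterates approach $x^*$ at Kantorovich's rate until the error is at most a constant times the distance from $x^*$ to the boundary of $U(x_0,R)$ (Theorem 2.5).

(c) For Hilbert spaces ($q=2$) and constant functions, the exponent $\log_4K$ in (a) and the number $4^{1/3}$ in (b) are optimal. For every $K>4^{1/3}$, Newton's method can break down in the Euclidean plane although $\alpha<b$ (Theorem 3.1).

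The value of $K_0$ produced by the proof is very close to 1. We do not determine the largest admissible value.

The proof of (a) uses the classical Newton path of Davidenko (see [5]). If $x^*$ is near the boundary of the restricted domain, this path is almost a shortest curve, and uniform convexity makes it almost straight. Newton steps are tangent to the path, so they follow it closely. The assumption that $K$ is near 1 is needed only for a bounded number of steps.

Section 2 proves (a) and (b), Section 3 proves (c), and Section 4 treats special cases and applications.

## 2. Semilocal convergence

We call $X$ *uniformly convex of power type* $q\ge2$ if there is $c_X>0$ with
$$\|(u+v)/2\|\le1-c_X\|u-v\|^q\qquad\text{for }\|u\|,\|v\|\le1.\tag{2.1}$$
Hilbert spaces have $q=2$ and $c_X=1/8$. The spaces $L^p$, $1<p<\infty$, and their closed subspaces have $q=\max\{2,p\}$ [10].

Throughout this section we assume:

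**(H)** $X$ satisfies (2.1); $L_0$ is Lipschitz continuous; (1.5), (1.6) and (1.7) hold; and $L\le KL_0$ with $1<K\le2$.

Replace $F(x)$ by $R^{-1}F'(x_0)^{-1}F(x_0+Rx)$ and $L_0(u)$ by $RL_0(Ru)$. We may then assume in the lemmas and proofs that $x_0=0$, $R=1$ and $F'(0)=I$. Write $U=U(0,1)$ and $\mathcal N(x)=x-F'(x)^{-1}F(x)$. The letters $c,C$ denote positive constants depending only on $q$, $c_X$ and the normalized function $L_0$.

Define $\Lambda:=L_0(1)$ and
$$m(t):=\int_t^1L_0(u)\,du,\qquad f(t):=\int_t^1m(u)\,du .$$
Then $m$ is concave and $f(0)=b\le1$. Since $\Lambda\le(1+C(1-t))L_0(t)$,
$$\frac{\Lambda(1-t)}{1+C(1-t)}\le m(t)\le\Lambda(1-t).\tag{2.2}$$
Set
$$t_0=0,\qquad h_n=f(t_n)/m(t_n),\qquad t_{n+1}=t_n+h_n,\qquad d_n=1-t_n .$$
The number $d_{n+1}$ is the mean of $1-u$ over $[t_n,1]$ with the nondecreasing weight $L_0$. It follows that
$$2\le\frac{d_n}{d_{n+1}}\le2+Cd_n,\qquad c2^{-n}\le d_n\le2^{-n},\qquad 1\le\frac{h_n}{d_{n+1}}\le1+Cd_n .\tag{2.3}$$
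By Taylor's formula,
$$f(t_{n+1})=h_n^2\int_0^1(1-\tau)L_0(t_n+\tau h_n)\,d\tau.\tag{2.4}$$

For $x,y\in U$, the Banach lemma and (1.6), applied to short pieces of the segment, give
$$\|F'(x)^{-1}\|\le1/m(\|x\|),\qquad\|F'(x)-F'(y)\|\le K\Lambda\|x-y\|.\tag{2.5}$$
Integrating (1.5) and using continuity, we get for $x,y\in\bar U$
$$\|F(x)-F(y)\|\ge\|x-y\|\int_0^1m(\|y+\tau(x-y)\|)\,d\tau\ge c\,(2-\|x\|-\|y\|)\,\|x-y\|.\tag{2.6}$$
As $X$ is strictly convex, the integral is positive for $x\ne y$. So $F$ is injective on $\bar U$.

For $0\le\sigma\le1/4$, call a point $z$ *$(n,\sigma)$-majorized* if
$$\|z\|\le t_n+\sigma d_n,\qquad\|F(z)\|\le(1+\sigma)f(t_n).$$
By concavity, $m(\|z\|)\ge(1-\sigma)m(t_n)$ for such a point. Hence
$$\|\mathcal N(z)-z\|\le(1+3\sigma)h_n.\tag{2.7}$$

LEMMA 2.1. *Let $e=-F(0)/b$. There is a 1-Lipschitz curve $z:[0,1]\to\bar U$ with $z(0)=0$ and*
$$F(z(t))=-f(t)e,\qquad F'(z(t))z'(t)=m(t)e\qquad(0\le t<1).$$
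*The point $x^*=z(1)$ is the only zero of $F$ in $\bar U$. With $\Delta:=1-\|x^*\|$,*
$$1-\alpha/b\le C\Delta^2,\qquad t-\|z(t)\|\le\frac{C\Delta^2}{1-t}.\tag{2.8}$$

*Proof.* The equation $z'=m(t)F'(z)^{-1}e$ has a locally Lipschitz right-hand side on $U$. Along the solution starting at $0$, put $g(t)=f(\|z(t)\|)-f(t)$. By (2.5), almost everywhere
$$g'(t)\ge m(t)-m(\|z(t)\|)\,\|z'(t)\|\ge(1-\alpha/b)\,m(t)\ge0 .$$
Since $g(0)=0$, we obtain $\|z(t)\|\le t$, and then $\|z'(t)\|\le1$. The solution therefore exists on $[0,1)$ and has a limit at 1. Integration gives $F(z(t))=-f(t)e$, so $F(x^*)=0$. Finally, both $b-\alpha$ and $m(t)(t-\|z(t)\|)$ are at most $g(1)=f(1-\Delta)\le\Lambda\Delta^2/2$. ∎

In the original variables, $\Delta=1-\|x^*-x_0\|/R$. The next lemma is the only place where the power type is used.

LEMMA 2.2. *For every $n$,*
$$\|\mathcal N(z(t_n))-z(t_{n+1})\|\le C(2^n\Delta)^{2/(q+1)}d_n .$$

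*Proof.* For $0<\epsilon\le1$ put
$$v_\epsilon=\frac{z(t_n+\epsilon h_n)-z(t_n)}{\epsilon h_n},$$
so that $\|v_\epsilon\|\le1$. Since $\mathcal N(z(t_n))=z(t_n)+h_nz'(t_n)$, the quantity to be estimated is $h_n\|z'(t_n)-v_1\|$.

Let $\varphi$ be a real-linear functional of norm one with $\varphi(z(t_{n+1}))=\|z(t_{n+1})\|$. As $z$ is 1-Lipschitz,
$$\|z(t_{n+1})\|\le t_{n+1}-\epsilon h_n+\epsilon h_n\varphi(v_\epsilon).$$
By (2.3) and (2.8), both $\varphi(v_\epsilon)$ and $\varphi(v_1)$ are at least $1-C(2^n\Delta)^2/\epsilon$. Thus (2.1) gives
$$\|v_\epsilon-v_1\|^q\le C(2^n\Delta)^2/\epsilon .$$
For $t_n\le t\le t_{n+1}$ we have
$$F'(z(t))\big(z'(t)-z'(t_n)\big)=(m(t)-m(t_n))e+\big(F'(z(t_n))-F'(z(t))\big)z'(t_n).$$
Hence $\|z'(t)-z'(t_n)\|\le C(t-t_n)/d_n$, and so $\|v_\epsilon-z'(t_n)\|\le C\epsilon$.

If $0<2^n\Delta\le1$, take $\epsilon=(2^n\Delta)^{2/(q+1)}$. If $\Delta=0$, let $\epsilon\to0$. If $2^n\Delta>1$, the bound $\|z'(t_n)-v_1\|\le2$ suffices. ∎

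We now compare (1.2) with a reference sequence. Put $\omega_k=1+K+\dots+K^{k-1}$.

LEMMA 2.3. *There are constants $c_1\le1\le C_1$ with the following property. Let $z_0=0,z_1,\dots,z_N$ be such that $z_n$ is $(n,\sigma_n)$-majorized, $\sum\sigma_n\le1/4$, and $\|\mathcal N(z_n)-z_{n+1}\|\le\varepsilon_nd_n$ for $n<N$. Suppose that*
$$\sum_{n<N}\omega_{N-n}(\varepsilon_n+\theta)\le c_1.\tag{2.9}$$
*Then, for any residuals obeying (1.4), the iterates $x_0,\dots,x_N$ are well defined and satisfy*
$$\|x_n\|\le1-d_n/2,\qquad\|F(x_n)\|\le C_1d_n^2,\qquad\|x_n-x^*\|\le Cd_n .$$

*Proof.* Let $C_1=(1+9\Lambda)\sup_n(d_n/d_{n+1})^2$ and $\kappa_n=\|x_n-z_n\|/d_n$. We show by induction that
$$\sum_{j\le n}\kappa_j\le1/4,\qquad\|F(x_n)\|\le C_1d_n^2 .$$
These inequalities give $1-\|x_n\|\ge(1-\sigma_n-\kappa_n)d_n\ge d_n/2$, and the error bound then follows from (2.6).

They hold for $n=0$. Assume them up to some $n<N$. We have the identity
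$$\begin{aligned}F'(x_n)(x_{n+1}-\mathcal N(z_n))={}&\big[F(z_n)-F(x_n)-F'(x_n)(z_n-x_n)\big]\\&+\big[F'(z_n)-F'(x_n)\big](\mathcal N(z_n)-z_n)+r_n .\end{aligned}$$
With (2.5) and (2.7) it yields
$$\kappa_{n+1}d_{n+1}\le\frac{K\Lambda\kappa_nd_n\big(\kappa_nd_n/2+(1+3\sigma_n)h_n\big)+\theta C_1d_n^2}{m(\|x_n\|)}+\varepsilon_nd_n .$$
By (2.2) and (2.3),
$$\kappa_{n+1}\le K\big(1+C(d_n+\sigma_n+\kappa_n)\big)\kappa_n+C(\varepsilon_n+\theta).$$
The same holds for all earlier indices, and $\sum_{j\le n}(d_j+\sigma_j+\kappa_j)\le3$. Therefore
$$\kappa_{i+1}\le C\sum_{j\le i}K^{i-j}(\varepsilon_j+\theta)\qquad(i\le n).$$
Summing over $i$ and using (2.9), we get $\sum_{j\le n+1}\kappa_j\le Cc_1$. Choose $c_1$ so that this is at most $1/4$ and $c_1C_1\le1$. Then $x_{n+1}\in U$ and
$$\|s_n\|\le(\kappa_n+\kappa_{n+1}+\varepsilon_n+7/4)d_n\le3d_n .$$
Consequently,
$$\|F(x_{n+1})\|\le\|r_n\|+K\Lambda\|s_n\|^2/2\le(1+9\Lambda)d_n^2\le C_1d_{n+1}^2 .\qquad∎$$

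LEMMA 2.4. *There is a constant $c_2\le1$ with the following property. If $\Delta>0$, (1.4) holds with $\theta\le1/8$, $x_n\in U$ and $\|F(x_n)\|\le c_2\Delta^2$, then $x_{n+1}\in U$ and*
$$\|F(x_{n+1})\|\le\|r_n\|+C\Delta^{-2}\|F(x_n)\|^2\le\|F(x_n)\|/4 .$$

*Proof.* For small $c_2$, (2.6) gives $\|x_n-x^*\|\le C\|F(x_n)\|/\Delta\le\Delta/4$. Then (2.5) gives $\|s_n\|\le C\|F(x_n)\|/\Delta\le\Delta/4$. Taylor's formula completes the proof. ∎

The tolerance will be required to satisfy
$$\theta\le c_0(K-1)^2(1-\alpha/b)^{\log_4K}.\tag{2.10}$$
To choose $c_0$, put $A=2(C_1/c_2)^{1/2}$. If $2^N\Delta\le A$, then (2.10) and (2.8) give
$$\theta\sum_{k=1}^N\omega_k\le\frac{\theta K^{N+1}}{(K-1)^2}\le2c_0\big(4^N(1-\alpha/b)\big)^{\log_4K}\le Cc_0 .$$
Fix $c_0\le1/8$ so that the right side is at most $c_1/2$. When $2^N\Delta\le A$, condition (2.9) then follows from
$$\sum_{n<N}\omega_{N-n}\varepsilon_n\le c_1/2.\tag{2.11}$$

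THEOREM 2.5. *Suppose that (H), (1.4) and (2.10) hold and that $K<4^{1/(q+1)}$. There is $C_K\ge1$, depending only on $K$, $q$, $c_X$ and the normalized $L_0$, such that for every $n$ with $2^{-n}\ge C_K\Delta$ the iterate $x_n$ is well defined, lies in $U(x_0,R)$, and satisfies*
$$\|x_n-x^*\|\le CR\,2^{-n}.$$
*In particular, if $\Delta>0$, some iterate lies within $CC_KR\Delta$ of $x^*$.*

*Proof.* Let $2^{-N}\ge C_K\Delta$. In Lemma 2.3 take $z_n=z(t_n)$ and $\sigma_n=0$, with $\varepsilon_n$ given by Lemma 2.2. Since $\omega_k\le kK^k$, the sum in (2.11) is at most
$$C(2^N\Delta)^{2/(q+1)}\sum_{k\ge1}k\big(K4^{-1/(q+1)}\big)^k .$$
The series converges, so (2.11) holds if $C_K$ is large. For the last assertion use the largest such $N$, or use $x_0$ if there is none. ∎

THEOREM 2.6. *There is $K_0>1$, depending only on $q$, $c_X$ and the normalized $L_0$, with the following property. Suppose that (H) holds with $K\le K_0$, and that the residuals obey (1.4) and (2.10). Then the sequence (1.2) is well defined, stays in $U(x_0,R)$, and converges to the only solution $x^*$ of (1.1) in $\bar U(x_0,R)$. Moreover,*
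$$\|x_n-x^*\|\le CR\,2^{-n}\qquad(n\ge0).$$
*The same holds under (1.3) if $\theta:=3R\eta$ satisfies (2.10). In that case the convergence is quadratic when $\alpha<b$. In particular, for $K\le K_0$ Newton's method converges whenever $\alpha\le b$.*

*Proof.* We take $K_0\le2^{1/(q+1)}$. If $\Delta=0$, Theorem 2.5 applies to all $n$. So let $\Delta>0$, and let $N\ge0$ be the least integer with $C_14^{-N}\le c_2\Delta^2$. Then $2^N\Delta\le A$.

For an integer $j_0$ to be chosen, put $n_1=\max\{0,N-j_0\}$ and
$$z_n=z(t_n)\quad(n\le n_1),\qquad z_{n+1}=\mathcal N(z_n)\quad(n_1\le n<N).$$
Take $\varepsilon_n$ from Lemma 2.2 for $n<n_1$, and $\varepsilon_n=0$ otherwise. The sum in (2.11) is at most
$$C\sum_{k>j_0}k\,2^{-k/(q+1)} .$$
Fix $j_0$ so that (2.11) holds. This choice is independent of $F$ and $K$.

We must check that the last points $z_n$, at most $j_0$ in number, are defined and majorized. Let $z$ be $(n,\sigma)$-majorized, with $\sigma$ below a small constant, and put $s=\mathcal N(z)-z$. By (2.7) and (2.3),
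$$\|z\|+\tau\|s\|\le t_n+\tau h_n+4\sigma d_n<1\qquad(0\le\tau\le1).$$
Since $L_0$ is positive, nondecreasing and Lipschitz continuous, (1.6) and (2.4) give
$$\|F(z+s)\|\le K\|s\|^2\int_0^1(1-\tau)L_0(\|z\|+\tau\|s\|)\,d\tau\le K(1+C\sigma)f(t_{n+1}).$$
We may therefore take $\sigma_n=0$ for $n\le n_1$ and $\sigma_{n+1}=C(\sigma_n+K-1)$ afterwards, as long as these numbers stay small. Only $j_0$ steps are involved. Hence we can fix $K_0>1$ so that they do stay small and $\sum\sigma_n\le1/4$.

Lemma 2.3 now gives the error bound for $n\le N$, together with $\|F(x_N)\|\le c_2\Delta^2$. By Lemma 2.4, all later iterates lie in $U$ and satisfy $\|F(x_n)\|\le C_14^{-n}$. For these $n$ we have $2^{-n}\le\Delta$, so (2.6) gives
$$\|x_n-x^*\|\le C4^{-n}/\Delta\le C2^{-n}.$$

Finally, $\|F\|\le3$ on $U$. At points of $U$, therefore, (1.3) implies (1.4), with $\theta=3R\eta$ in the original variables. If $\alpha<b$, then $\Delta>0$ by (2.8), and quadratic convergence follows from Lemma 2.4 and (2.6). ∎

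REMARK 2.7. The bound $b$ cannot be increased. The function
$$F(x)=x-\alpha-\int_0^{|x|}L_0(u)(|x|-u)\,du$$
satisfies (1.5) and (1.6) on $[-R,R]$ with $x_0=0$ and $L=L_0$. It has no zero there if $\alpha>b$.

## 3. Optimality

We identify the Euclidean plane with $\mathbb C$. Derivatives are taken in the real sense, and a complex number also stands for the matrix of multiplication by it. We say that (1.2) *breaks down* if it reaches a point where $F'=0$ and $0<|F|<1$. At such a point, no residual allowed by (1.3) or (1.4) with $\eta,\theta<1$ makes the linear equation solvable.

THEOREM 3.1. *Let $K>1$. Consider $C^1$ maps $F$ of the Euclidean plane with $x_0=0$ and $F'(0)=I$ that satisfy (1.5) with $L_0=1$ on the whole plane, and (1.6) with $L=K$ on the unit disc.*

*(a) Let $p>\log4/\log K$. For every sufficiently small $\eta>0$ there are such a map with $2\alpha=1-\eta^p$ and a sequence (1.2) that breaks down. Its residuals obey (1.3), and also (1.4) with $\theta=\eta$.*

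*(b) Let $K>4^{1/3}$ and $Q>0$. There is such a map with $2\alpha<1$ for which Newton's method breaks down and all iterates satisfy $|x_n-x^*|\ge Q\Delta$.*

We perturb the quadratic $z-\alpha-z^2/2$ so that each step multiplies a small angular error by almost $K$. Fix $\nu$ with $1<2^\nu<K$. Constants in this section may depend on $K$ and $\nu$.

**3.1. A family of operators.** Call a $C^1$ map $M:\mathbb C\to\mathbb C$ *admissible* if $\langle M'(\xi)v,v\rangle\ge0$ for all $\xi,v$ and $M'$ is $(K-1)$-Lipschitz. Its resolvent $J=(I+M)^{-1}$ is defined on the whole plane [11]. Since $J'=(I+M'\circ J)^{-1}$, we have $\|J'\|\le1$, and $J'$ is $(K-1)$-Lipschitz. Put
$$F(z)=z-\alpha-J(1/2)+J\big((1-z^2)/2\big).$$
Then $F(0)=-\alpha$ and $I-F'(z)=J'((1-z^2)/2)\,z$. Hence $\|I-F'(z)\|\le|z|$ everywhere, and $F'$ is $K$-Lipschitz on the unit disc.

Set $w=1-z$, $T(w)=J(w-w^2/2)$ and $\delta=1-\alpha-J(1/2)$. Thus $\xi=T(w)$ is the unique solution of
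$$\xi+M(\xi)=w-w^2/2.\tag{3.1}$$
Newton's method for $F$ becomes Newton's method, started at $w_0=1$, for $\Phi(w):=-F(1-w)$. With $\xi=T(w)$,
$$\Phi(w)=w^2/2+M(\xi)-\delta,\qquad\Phi'(w)=w+M'(\xi)(I+M'(\xi))^{-1}(1-w).\tag{3.2}$$

Write $\xi=(a,y)$, and call $[0,\infty)\subset\mathbb C$ *the ray*. Fix a smooth function $\chi:\mathbb R\to[0,1]$ supported in $(-2,2)$ and equal to 1 on $[-1,1]$. Put $S(t)=\int_{-\infty}^t\chi$.

LEMMA 3.2. *There is a map $B:\mathbb C\to\mathbb C$, positively homogeneous of degree 2 and with Lipschitz derivative, whose form $\langle B'(\xi)v,v\rangle$ is positive definite off the ray, and such that*
$$B(\xi)=(-y^2/2-y^4/a^2,\ ay),\qquad\langle B'(\xi)v,v\rangle\ge av_2^2/2\qquad\text{for }|\arg\xi|\le0.1 .$$

*Proof.* Let $\tilde B$ be given by the displayed formula, and put $k=y/a$. For $|\arg\xi|\le0.3$ we have $k^2\le1/8$, so
$$\langle\tilde B'v,v\rangle=a(2k^4v_1^2-4k^3v_1v_2+v_2^2)\ge a(k^4v_1^2+v_2^2/2).$$
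Define
$$B(\xi)=\chi\Big(\frac{\arg\xi}{0.3}\Big)\tilde B(\xi)+C\sum_u\max\{\langle u,\xi\rangle,0\}^2\,u,$$
where $u$ runs over $ie^{0.1i}$, $ie^{0.2i}$ and their conjugates. The sum vanishes for $|\arg\xi|\le0.1$, and its derivative is positive semidefinite. For $|\arg\xi|\ge0.3$ that derivative is positive definite, because two independent vectors $u$ have $\langle u,\xi\rangle>0$. By compactness and homogeneity, a large $C$ gives the assertion. ∎

Let $\Gamma$ be the Lipschitz constant of $B'$. Fix $0<\lambda<\lambda_1$ and $\mu>0$ with
$$1+\frac{\lambda}{1+2\mu}>2^\nu,\qquad\lambda_1+2\mu\Gamma<K-1,\qquad2\mu\Gamma\le\frac12.\tag{3.3}$$

We also need a logarithmic cutoff. Let $\psi(\xi)=1-\chi(\epsilon_0\log|\xi|)$ in the unit disc, and $\psi=0$ outside. This function is smooth and equals 1 near 0. Moreover,
$$|\xi|\,|\psi'(\xi)|+|\xi|^2\|\psi''(\xi)\|=O(\epsilon_0).\tag{3.4}$$

LEMMA 3.3. *For $\beta\in[\mu,2\mu]$ and all small $\epsilon>0$ there is an admissible map $M_{\beta,\epsilon}$ that vanishes on the ray, equals $\beta B$ for $|\xi|\ge1.2$, and equals $(\beta+\epsilon)B$ for $|\xi|\le0.8$. For $|\xi-1|\le\epsilon^3$, uniformly in $\beta$,*
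$$M_{\beta,\epsilon}(\xi)=\begin{pmatrix}O(y^2)\\(\beta+O(\epsilon))y\end{pmatrix},\qquad M_{\beta,\epsilon}'(\xi)=\begin{pmatrix}O(y^2)&O(y)\\(\beta+\lambda+O(\epsilon))y&\beta+O(\epsilon)\end{pmatrix}.$$

*Proof.* Let $P(\xi)=\lambda ay\,\psi(\xi)$. By (3.4) we can fix $\epsilon_0$ so that $\|P''\|\le\lambda_1$. Then $|\partial_aP|\le\lambda_1|y|$. Put $\ell=\epsilon^2$, $A_1=2\lambda_1^2/\mu$ and
$$E(\xi)=A_1\ell\,S\Big(\frac{a-1}\ell\Big)\chi\Big(\frac y\ell\Big)\chi(20(a-1)).$$
Define $M_{\beta,\epsilon}=V+W$ by
$$V(\xi)=(\beta+\epsilon\rho(|\xi|))B(\xi),\qquad W(\xi)=\Big(y^2E(\xi),\ \ell^2P\Big(\frac{\xi-1}\ell\Big)\Big).$$
Here $\rho$ is a fixed smooth nonincreasing function, equal to 1 on $[0,0.8]$ and to 0 on $[1.2,\infty)$, with $\rho'\le-1$ on $[0.85,1.15]$.

For $|\xi-1|\le\epsilon^3$ the second component of $W$ is $\lambda(a-1)y$, and the stated expansions follow by differentiation. The second derivatives of $y^2E$ are $O(\ell)$. So the Lipschitz constant of $M_{\beta,\epsilon}'$ is at most $2\mu\Gamma+\lambda_1+O(\epsilon)<K-1$.

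It remains to prove monotonicity on the annulus $0.8\le|\xi|\le1.2$. Where $|\arg\xi|\ge0.1$, it follows from Lemma 3.2 and compactness. Where $|\arg\xi|\le0.1$, the formula for $B$ gives
$$-\langle B(\xi),v\rangle\langle\xi,v\rangle/|\xi|\ge y^2v_1^2/4-Cv_2^2 .$$
Hence, for small $\epsilon$,
$$\langle V'v,v\rangle\ge\tfrac14\epsilon|\rho'|\,y^2v_1^2+\tfrac14\mu v_2^2 .$$
Let $\mathbf 1$ be the indicator function of the disc $|\xi-1|\le\ell$. We have $\partial_aE\ge A_1\mathbf 1-C\ell$ and $|\partial_y(y^2E)|\le C\ell|y|$. Therefore
$$\begin{aligned}\langle W'v,v\rangle&\ge\mathbf 1\cdot\big(A_1y^2v_1^2-\lambda_1|yv_1v_2|\big)-C\ell(y^2v_1^2+v_2^2)\\&\ge-\tfrac18\mu v_2^2-C\epsilon^2(y^2v_1^2+v_2^2).\end{aligned}$$
Since $|\rho'|\ge1$ on the support of $W$, the sum of the two forms is nonnegative. ∎

**3.2. Amplifying an angular error.** The next lemma drives the iterates out of the restricted domain.

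LEMMA 3.4. *There are $d_*\in(0,1/8)$ and $c_3>0$ with the following property. Let $0<d,\kappa\le d_*$ and $0\le\delta\le c_3d^2\kappa^{2/\nu}$. Let $M$ be admissible and equal to $\mu B$ for $|\xi|\le1.5d$. Then $M$ can be changed in the disc $|\xi|\le1.2d$, remaining admissible and zero on the ray there, so that:*

*(i) Newton's method for $\Phi$, started at $d(1+i\kappa)$, reaches a point $\hat w$ with $\pi/2<\arg\hat w<3\pi/4$;*

*(ii) all iterates up to $\hat w$ have modulus at least $c\,d\kappa^{1/\nu}$;*

*(iii) $0<|\Phi(\hat w)|<1$, and the form of $M'(T(\hat w))$ is positive definite.*

*Proof.* We choose small constants in the order $\kappa_*,\tau,d_*,c_3$, with $d_*<\kappa_*$. Number the iterates from $w_0=d(1+i\kappa)$.

We change $M$ once per step. Before step $n$, the map $M$ equals $\beta_nB$ for $|\xi|\le1.3|w_n|$, where $\beta_0=\mu$ and $\beta_n\in[\mu,2\mu]$. All maps $M$ that occur have $M(0)=0$ and $M'(0)=0$. Thus (3.1) gives $T(w)=w+O(|w|^2)$ for small $w$. We shall have $|w_{n+1}|\le0.55|w_n|$. Later changes therefore take place away from $T(w_n)$ and, by (3.1) and (3.2), do not affect step $n$.

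*First stage.* Write $w_n=d_n(1+i\kappa_n)$, and suppose $0<\kappa_n<\kappa_*$. Put $\epsilon_n=(\kappa_n+d_n)^{1/4}$. For $|\xi|\le1.2d_n$, replace $M(\xi)$ by $d_n^2M_{\beta_n,\epsilon_n}(\xi/d_n)$. The new map is admissible, and $\beta_{n+1}=\beta_n+\epsilon_n$.

We have $|T(w_n)/d_n-1|\le C\epsilon_n^4\le\epsilon_n^3$, so the expansions of Lemma 3.3 apply. The second component of (3.1) gives $\operatorname{Im}T(w_n)=\kappa_nd_n(1+O(d_n))$. The matrix $(I+M')^{-1}(1-w_n)$ in (3.2) has diagonal entries $1+O(d_n)$ and off-diagonal entries $O(\kappa_nd_n)$. With $e_n=\epsilon_n+\delta/d_n^2$, it follows that
$$\Phi(w_n)=d_n^2\begin{pmatrix}\frac12+O(e_n)\\(1+\beta_n+O(e_n))\kappa_n\end{pmatrix},$$
$$\Phi'(w_n)=d_n\begin{pmatrix}1+O(e_n)&O(\kappa_n)\\(1+\beta_n+\lambda+O(e_n))\kappa_n&1+\beta_n+O(e_n)\end{pmatrix}.$$
Solving the Newton equation, we find
$$\frac{d_{n+1}}{d_n}=\frac12+O(e_n),\qquad\frac{\kappa_{n+1}}{\kappa_n}=1+\frac\lambda{1+\beta_n}+O(e_n).\tag{3.5}$$

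As long as $e_n$ is small and $\beta_n\le2\mu$, (3.3) shows that
$$2^\nu\kappa_n\le\kappa_{n+1}\le C\kappa_*\le1,\qquad\kappa_{n+1}d_{n+1}^\nu\ge\kappa_nd_n^\nu .$$
Hence $d_{n+1}\ge d\kappa^{1/\nu}$, which gives $\delta/d_{n+1}^2\le c_3$. Since $\kappa_n$ grows and $d_n$ decays geometrically, $\sum\epsilon_n\le C\kappa_*^{1/4}\le\mu$. So both provisos hold by induction. After finitely many steps, $\kappa_*\le\kappa_n\le C\kappa_*$.

*Second stage.* From now on $\beta=\beta_n$ is fixed. Put $\Phi_0(\xi)=\xi^2/2+\beta B(\xi)$. By homogeneity and (3.3),
$$\Phi_0'(w)w=2\Phi_0(w),\qquad\|\Phi_0'(w)^{-1}\|\le2/|w|,\qquad|\Phi_0(w)|\ge|w|^2/4 .$$
Let $w=w_n$ satisfy $\arctan\kappa_*\le\arg w\le\pi/2$. Add to $M(\xi)$ the term
$$-\tau\,\chi\Big(\frac{40|\xi-w|}{\kappa_*|w|}\Big)\,\Phi_0'(w)(iw).$$
In the following bounds the constants depend on $\kappa_*$. The added term has first derivatives $O(\tau|w|)$ and second derivatives $O(\tau)$. Its support misses the ray, and there $\langle B'v,v\rangle\ge c|w||v|^2$. Thus $M$ remains admissible for a fixed small $\tau$.

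For small $d_*$ the cutoff equals 1 near $T(w)$. Then (3.2) gives
$$\Phi(w)=\Phi_0(w)-\tau\Phi_0'(w)(iw)+O(|w|^3+\delta),\qquad\Phi'(w)=\Phi_0'(w)+O(|w|^2).$$
Consequently,
$$w_{n+1}=w_n\big(\tfrac12+i\tau+O(|w_n|+\delta/|w_n|^2)\big).$$
If the error term is much smaller than $\tau$, the argument increases by an amount between $\tau$ and $3\tau$, and $1/3\le|w_{n+1}/w_n|\le0.55$. So at most $2/\tau$ steps lead to (i). During these steps $|w_n|\ge3^{-2/\tau}d\kappa^{1/\nu}$. The error term is therefore as small as required when $d_*$ and $c_3$ are small, and (ii) holds.

Finally, $\Phi(\hat w)=\Phi_0(\hat w)+O(|\hat w|^3+\delta)$. Also $M=\beta B$ near $T(\hat w)$, and this point is off the ray. This proves (iii). ∎

**3.3. Proof of Theorem 3.1.** We first turn the conclusion of Lemma 3.4 into a breakdown. Let $\hat z=1-\hat w$. Then $|\hat z|>1$, and (iii) gives $\|I-F'(\hat z)\|<|\hat z|$. Replace $F$ by
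$$\tilde F(z)=F(z)-\psi\big((z-\hat z)/t\big)F'(\hat z)(z-\hat z),$$
where $t$ and the parameter $\epsilon_0$ of this cutoff are small. The change takes place outside the closed unit disc and away from the earlier iterates. By (3.4), on its support $I-\tilde F'(z)$ is as close as we wish to a convex combination of $I-F'(\hat z)$ and $I$. Hence (1.5) remains valid. Moreover, $\tilde F'(\hat z)=0$ and $0<|\tilde F(\hat z)|<1$.

It thus suffices to reach the hypotheses of Lemma 3.4. Once $\nu$ is chosen, fix $n_0$ with $2^{-n_0}<d_*$.

(a) Choose $\nu$ with $2/\nu<p$. Take $M=\mu B$ and $\alpha=(1-\eta^p)/2$, so that $\delta=\eta^p/2$. For $0<w\le1$ we have $\Phi(w)=w^2/2-\delta$, and $\Phi'(w)$ is diagonal with positive entries. The exact iterates $w_0,\dots,w_{n_0}$ are therefore real, and $w_n\to2^{-n}$ as $\eta\to0$.

Replace the last of them, $d$, by $d(1+i\kappa)$ with $\kappa=c\eta$. The residual of that step has norm at most $2d\kappa$. It satisfies both controls if $c$ is small. For small $\eta$ we have $\delta\le c_3d^2\kappa^{2/\nu}$, and Lemma 3.4 applies. The changes made there affect neither $\delta$ nor the earlier steps, since $T(w_n)>1.5d$ for $n<n_0$.

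(b) Choose $\nu>2/3$. Let $\ell>0$ be small and put $\alpha=1/2-\ell^3$. Let $w_0=1,\dots,w_{n_0-1}$ be the Newton iterates for $w^2/2-\ell^3$. Write $w=w_{n_0-1}$ and $\xi_*=w-w^2/2$, and define
$$M(\xi)=\mu B(\xi)+\Big(A_2\ell^3S\Big(\frac{a-\xi_*}\ell\Big),\ \tau_1\ell(a-\xi_*)\,\chi\Big(\frac{2|\xi-\xi_*|}\ell\Big)\Big).$$
The second added component is supported in the disc $|\xi-\xi_*|\le\ell$. There
$$\langle M'v,v\rangle\ge A_2\ell^2v_1^2-C\ell|v_1v_2|+(\mu\xi_*/4-C\ell)v_2^2 .$$
Elsewhere the form is clearly nonnegative. The added term has second derivatives $O(\tau_1+A_2\ell)$. So $M$ is admissible for a fixed small $\tau_1>0$, a fixed large $A_2$, and all small $\ell$.

Put $h=A_2\ell^3S(2)$. For $a\ge\xi_*+2\ell$ we have $M=\mu B+h$. Hence $J(1/2)=1/2-h$ and $\delta=\ell^3+h$. By (3.2), the first Newton iterates for $\Phi$ are $w_0,\dots,w_{n_0-1}$.

Since $J$ is nonexpansive, $T(w)=\xi_*+O(\ell^3)$. Thus
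$$\Phi(w)=\frac{w^2}2+O(\ell^3),\qquad\Phi'(w)=wI+\frac{1-w}{1+\mu\xi_*}\begin{pmatrix}0&0\\\tau_1\ell&\mu\xi_*\end{pmatrix}+O(\ell^2).$$
The next iterate is $d(1+i\kappa)$, where $d\to2^{-n_0}$ and $\kappa/\ell$ has a positive limit as $\ell\to0$. Also $M=\mu B$ for $|\xi|\le1.5d$. Because $2/\nu<3$, we have $\delta=O(\ell^3)\le c_3d^2\kappa^{2/\nu}$ for small $\ell$. Lemma 3.4 applies as in (a).

The resulting $\Phi$ vanishes at $\sqrt{2\delta}$, so $\Delta=O(\ell^{3/2})$. All iterates satisfy $|w_n|\ge c\ell^{1/\nu}$, and $1/\nu<3/2$. Hence $|x_n-x^*|\ge Q\Delta$ for small $\ell$. ∎

## 4. Special cases and applications

**4.1. Special case: the real line.** The breakdown near $K=4^{1/3}$ needs two dimensions. On $\mathbb R$, Newton's method converges if $L_0=1$, $L\le4$ and $2\alpha\le1$.

To see this, normalize as in Section 2 and assume $x^*\ge0$. For $0\le x<x^*$ we have $0<-F(x)\le(1-x)^2/2$, so $x<\mathcal N(x)\le(1+x)/2$. The iterates either increase to $x^*$, or pass it for the first time from a point $x^*-t$. In the second case the new error is at most
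$$\min\Big\{\frac{\Delta-t}2,\ \frac{2t^2}{\Delta+t}\Big\}<\frac\Delta3 .$$
From then on, an error $u<\Delta/3$ is followed by one of at most $2u^2/(\Delta-u)$. The errors therefore tend to zero.

**4.2. Application: Kantorovich-type condition.** Let $L_0$ and $L$ be constant, scaled so that $L_0=1$ and $L=K$. Let $\alpha^*(K,\eta)$ be the supremum of the numbers $a$ with the following property: for every Hilbert space $X$ and every $F$ satisfying (1.5), (1.6) and $\alpha\le a$, each sequence (1.2) obeying (1.3) is well defined and converges to a solution. For these data $K_0$ is an absolute constant.

COROLLARY 4.1. *We have $\alpha^*(K,0)=1/2$ for $1\le K\le K_0$, and $\alpha^*(K,0)<1/2$ for $K>4^{1/3}$. For each fixed $K\in(1,K_0]$,*
$$1-2\alpha^*(K,\eta)=\eta^{\log4/\log K+o(1)}\qquad(\eta\to0).$$
*The same law holds for the control (1.4), with $\theta$ in place of $\eta$.*

*Proof.* The first sentence follows from Theorem 2.6, Remark 2.7 and Theorem 3.1(b). By Theorem 2.6, the inexact method converges if
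$$1-2\alpha\ge\Big(\frac{3\eta}{c_0(K-1)^2}\Big)^{\log4/\log K}.$$
By Theorem 3.1(a), a margin $\eta^p$ with $p>\log4/\log K$ is insufficient for all small $\eta$. Both theorems also cover (1.4). ∎

Since $K_0\le4^{1/3}$, the exponent is at least 3. The criteria recalled in the introduction lose a fixed amount for each $K>1$, and lose at least an amount of order $\sqrt\eta$ in [2, 14] and of order $\theta$ in [7] through inexactness.

**4.3. Application: $\gamma$-condition.** Let $X$ satisfy (2.1). Suppose that (1.5) holds with $L_0(u)=2\gamma_0/(1-\gamma_0u)^3$. Then
$$R=\frac{1-1/\sqrt2}{\gamma_0},\qquad b=\frac{3-2\sqrt2}{\gamma_0}.$$
Suppose also that $F$ is twice continuously differentiable on $U(x_0,R)$ and that
$$\|F'(x_0)^{-1}F''(x)\|\le\frac{2\gamma}{(1-\gamma\|x-x_0\|)^3}$$
there, where $\gamma=g\gamma_0$ and $1\le g<2$. Then (1.6) holds with $L\le KL_0$ for
$$K=g\big(\sqrt2-(\sqrt2-1)g\big)^{-3},$$
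and $K\to1$ as $g\to1$. The normalized $L_0$ does not depend on $\gamma_0$. By Theorem 2.6 there is therefore $g_0>1$, depending only on $q$ and $c_X$, such that Newton's method converges whenever
$$\gamma\le g_0\gamma_0\qquad\text{and}\qquad\alpha\gamma_0\le3-2\sqrt2 .$$
In this range the center constant $\gamma_0$ replaces $\gamma$ in Wang's criterion [13].
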